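# Learning Dynamics That Recover from Corruption in Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing regret bounds for corrupted games charge the players for all corruption since the first round. We give uncoupled dynamics whose regret on *every* time interval $I$ depends only on the corruption $S_I$ inside $I$, whatever happened earlier. With $n$ players and $m$ actions, the swap regret of player $i$ on $I$ is $O(\sqrt n\,m\Lambda^2+\sqrt{mS_I\Lambda}+C_{i,I})$. Here $C_{i,I}$ is the player's own corruption in $I$, and $\Lambda=\log(mT)$, or $\Lambda=\log m$ if $I$ starts at round one. In two-player games we obtain external regret $O(\Lambda+\sqrt{S_I\Lambda}+C_{i,I})$. The case $I=[T]$ already improves the corruption bounds of Tsuchiya, Ito and Luo (2025). For games of fixed size and $S_I\le T^{1/4}$, we show that the optimal interval swap regret of an uncorrupted player is $\Theta(\log T+\sqrt{S_I\log T})$.

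## 1 Introduction

Players who all run a suitable learning algorithm can have regret far below the adversarial rate $\sqrt T$ (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015; Daskalakis et al., 2021). In this *honest regime*, external regret is now known to be bounded independently of $T$ in every finite game (Liu et al., 2026; Abbadi et al., 2026), and the best bound is $O(\sqrt n\log m)$ (Soleymani and Piliouras, 2026; Ha and Luo, 2026). Swap regret has likewise been reduced from $O(nm^{5/2}\log T)$ (Anagnostides et al., 2022) to $\mathrm{poly}(n,m)$ (Mai, 2026, as reported by Pollatos and Marchesi, 2026).

Tsuchiya, Ito and Luo (2025), henceforth TIL, introduced the *corrupted regime*, in which played strategies and observed utilities may be perturbed. Their bounds grow with the square root of the total corruption $S$ and linearly with the player's own corruption.

Such bounds do not say whether the players recover once corruption stops, and they may not. If the first half of the rounds is corrupted, the two-player dynamics of TIL can suffer $\Omega(T)$ regret on the uncorrupted second half (Proposition 12). Strongly adaptive algorithms (Daniely et al., 2015) do recover, but guarantee only $\widetilde O(\sqrt{|I|})$ regret on an interval $I$. Gradient-variation refinements (Xie et al., 2026) need the utilities to vary little, which has to be proved separately in a game.

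**Our contributions.** We make the corruption bounds local in time. Our dynamics are deterministic and uncoupled, and are told neither the interval nor the corruption. An interval starting at round one is called a *prefix*.

**Theorem 1** (Informal version of Theorem 4). *In two-player games, zero-sum or not, there are dynamics under which the external regret of the $x$-player on every interval $I$ is $O(\Lambda+\sqrt{S_I\Lambda}+C_{x,I})$. Here $\Lambda=\log m_x$ for prefixes and $\Lambda=\log(m_xT)$ otherwise. The analogous bound holds for the $y$-player.*

**Table 1.** External regret of the $x$-player, omitting its own corruption. A dash means that we know of no guarantee.

| Reference | On $[T]$ | On every interval $I$ |
|---|---|---|
| TIL (zero-sum) | $\sqrt{(\log(m_xm_y)+S)\log m_x}$ | fails (Proposition 12) |
| Soleymani and Piliouras; Ha and Luo | $\log m$ if $S=0$, else $\sqrt{T\log m}$ | – |
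| **Theorem 4** | $\log m_x+\sqrt{S\log m_x}$ | $\log(m_xT)+\sqrt{S_I\log(m_xT)}$ |

**Theorem 2** (Informal version of Theorems 7, 10 and 11). *In multi-player general-sum games, there are dynamics under which the swap regret of player $i$ on every interval $I$ is $O(\sqrt n\,m\Lambda^2+\sqrt{mS_I\Lambda}+C_{i,I})$. Here $\Lambda=\log m$ for prefixes and $\Lambda=\log(mT)$ otherwise. For fixed $n$ and $m$, other dynamics achieve $O(\log T+\sqrt{S_I\log T}+C_{i,I})$, and neither logarithm can be improved.*

**Table 2.** Swap regret, omitting the player's own corruption.

| Reference | On $[T]$ | On every interval $I$ |
|---|---|---|
| TIL | $nm^{5/2}\log T+\sqrt{S(nm^2+m^{5/2})\log T}$ | – |
| Mai | $\mathrm{poly}(n,m)$ if $S=0$ | – |
| **Theorem 7** | $\sqrt n\,m\log^2m+\sqrt{mS\log m}$ | $\sqrt n\,m\log^2(mT)+\sqrt{mS_I\log(mT)}$ |

For example, after an arbitrarily corrupted first half, an honest second half yields an $\widetilde O(1/T)$-approximate correlated equilibrium.

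**Techniques and their origins.** Our updates are of Prod type with several learning rates (Cesa-Bianchi et al., 2007; Gaillard et al., 2014), combined with fixed share (Herbster and Warmuth, 1998). Multiplicative optimism, and weights that decay reciprocally under negative regret, come from Soleymani and Piliouras (2026). Playing a stationary distribution is due to Blum and Mansour (2007), and Chen and Peng (2020) analyzed its stability with the Markov chain tree theorem.

Lemma 9 builds on the high-order smoothness method of Daskalakis et al. (2021) and on its sharpening by Ha (2026), who uses interpolation in a fixed norm and an $\ell_2$ norm over players. Estimates on shrinking complex domains are classical in averaging theory (Neishtadt, 1984). Our new step is to take differences along the *uncorrupted continuation* of each actual state. This lets the method start from any state and tolerate corruption. Theorems 4 and 10 use a different device, in which the players schedule their optimistic corrections according to their accumulated error.

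## 2 Preliminaries

**Notation.** We assume $T\ge4$ is known and put $K=\lceil\log_2T\rceil$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and $(y)_+=\max\{y,0\}$. We often use $\log(1+y)\ge y-y^2$ and $|\log(1+y)|\le2|y|$ for $|y|\le1/2$.

### 2.1 Games and interval regret

Player $i\in[n]$ has $2\le m_i\le m$ actions and utilities in $[-1,1]$. Its expected utility vector $U_i(x_{-i})$ is multilinear in the other players' strategies. Define the bilinear forms

$$r_{ab}(x,u)=x(a)\,(u(b)-u(a)),\qquad r_b(x,u)=\sum_a r_{ab}(x,u).$$

If $x^t$ is the profile played at round $t$ and $u_i^t=U_i(x^t_{-i})$, the external and swap regrets on an interval $I\subseteq[T]$ are

$$\mathrm{Reg}_i(I)=\max_b\sum_{t\in I}r_b(x_i^t,u_i^t),\qquad \mathrm{SwapReg}_i(I)=\sum_a\max_b\sum_{t\in I}r_{ab}(x_i^t,u_i^t).$$

Both are subadditive when $I$ is split. The average of $\bigotimes_i x_i^t$ over $I$ is a $(\max_i\mathrm{SwapReg}_i(I)/|I|)$-approximate correlated equilibrium. In a two-player zero-sum game, the average strategies form a $((\mathrm{Reg}_x(I)+\mathrm{Reg}_y(I))/|I|)$-approximate Nash equilibrium (see TIL, Theorems 3 and 4).

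### 2.2 Stationary distributions

For positive numbers $q=(q_{ab})$, let $X(q)$ be the stationary distribution of the chain that jumps from $a$ to $b\ne a$ at rate $q_{ab}$. Stationarity means that

$$\sum_{a,b}q_{ab}\,r_{ab}(X(q),u)=0\quad\text{for all }u.\tag{1}$$

The Markov chain tree theorem (Anantharam and Tsoucas, 1989) states that

$$X(q)(c)=\frac{\sum_{\mathcal T\text{ rooted at }c}\ \prod_{(a,b)\in\mathcal T}q_{ab}}{\sum_{\mathcal T}\ \prod_{(a,b)\in\mathcal T}q_{ab}},\tag{2}$$

where $\mathcal T$ ranges over spanning trees directed toward their root. Each product contains at most one factor from each row $a$.

## 3 The Corrupted Regime on an Interval

We use the protocol of TIL. At round $t$, the algorithm of player $i$ suggests $\widehat x_i^t$ and the player plays $x_i^t$. The algorithm then observes only a vector $\widetilde u_i^t\in[-1,1]^{m_i}$. Both perturbations may be adaptive. Put

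$$C_{i,I}=\sum_{t\in I}\big(\|x_i^t-\widehat x_i^t\|_1+\|\widetilde u_i^t-u_i^t\|_\infty\big),\qquad S_I=\sum_iC_{i,I}.$$

We prove our bounds for the sharper measure

$$D_I=\sum_{t\in I}c_t^2,\qquad c_t=\max_i\|\widetilde u_i^t-U_i(\widehat x_{-i}^t)\|_\infty .$$

Since $c_t\le2$ and $\sum_{t\in I}c_t\le S_I$, we have $D_I\le\min\{2S_I,4|I|\}$. The bounds therefore cover adversarial opponents too.

Replacing $(x_i^t,u_i^t)$ by $(\widehat x_i^t,\widetilde u_i^t)$ changes either regret by at most $2C_{i,I}$. In the upper-bound proofs, $R(I)$ denotes the regret after this replacement, and $r^t=r(\widehat x_i^t,\widetilde u_i^t)$.

Two of our algorithms use the following doubling scheme. A player runs at most $T$ steps in epochs $j=0,1,\dots$. For each interval $J$ within an epoch it can compute a *certificate* $\Gamma(J)$, which is zero for empty $J$ and changes by at most $45$ when a step is appended. Fix $1\le\lambda_0\le\lambda$ and $0<\beta\le\eta\le1/128$, and write $\eta_j=2^{-j}\eta$ and $\beta_k=2^{-k}\beta$. Epoch $j$ is *completed* as soon as its certificate reaches $\lambda_0/\eta_j^2$.

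**Lemma 3.** *Suppose that*

- *(R1) $R(J)\lesssim\lambda_0/\eta_j+\eta_j\Gamma(J)_+$ for each initial segment $J$ of epoch $j$;*
- *(R2) $R(J)\lesssim\lambda/\beta_k+\beta_k\Gamma(J)_+$ for each $J$ within an epoch and each $0\le k\le K$.*

*Let $\Gamma^*$ be the largest $\Gamma(J)_+$ over intervals $J\subseteq I$ lying within an epoch. Then $R(I)\lesssim\lambda/\beta+\sqrt{\lambda\Gamma^*}$. If $I$ is a prefix, then $R(I)\lesssim\lambda_0/\eta+\sqrt{\lambda_0\Gamma^*}$.*

*Proof.* By (R1) and the stopping rule, an initial segment of epoch $j$ has regret $O(\lambda_0/\eta_j)$. If $I$ contains the completed epoch $j$, then $\lambda_0/\eta_j\le\sqrt{\lambda_0\Gamma^*}$. Summing a geometric series, the completed epochs in $I$ contribute $O(\sqrt{\lambda_0\Gamma^*})$.

For a prefix, what remains is an initial segment of epoch $0$ or of an epoch that follows a completed one. This gives the second claim. In general at most two pieces remain. Apply (R2) to each with the largest $\beta_k\le\sqrt{\lambda/\Gamma^*}$, which exists because $\Gamma^*\le45T$ and $\beta_K\le1/(128T)$. ∎

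## 4 Recovering Dynamics in Two-player Games

### 4.1 Learning dynamics

Rounds are grouped into blocks of four, and each block is one step of the doubling scheme. In each block a player has a *turn* $\sigma$. The $y$-player always has $\sigma=3$. The $x$-player keeps a counter $p\in[0,90]$, initially $0$ and never reset. It takes $\sigma=2$ if $p<45$ and $\sigma=4$ otherwise.

Consider either player, and in this section let $m$ be its own number of actions. Set $\beta=\eta=1/128$, $\lambda_0=\log(3m)$ and $\lambda=\log(3mT^2)$. The player keeps weights $w_{b,k}$ for $b\in[m]$ and $0\le k\le K$. Epoch $j$ starts with $w_{b,j}=1$ and all other weights equal to $T^{-2}$. Completing epoch $j$ requires $128^2\,4^j\le45T$, so the epoch index never exceeds $K$.

In rounds $\tau=1,\dots,4$ of a block, the player acts as follows.

1. Before round $\sigma$, suggest $\pi$, where $\pi(b)\propto\sum_k\eta_kw_{b,k}$.
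2. At round $\sigma$, form the hint $h=\frac1{\sigma-1}\sum_{\tau<\sigma}r^\tau\in[-2,2]^m$ and the distribution $\pi'(b)\propto\sum_k\eta_kw_{b,k}(1+8\eta_kh_b)$. Suggest $\sigma\pi'-(\sigma-1)\pi$, which is a distribution because $\pi'\ge\frac79\pi$.
3. After round $\sigma$, suggest $\pi'$.

Step 2 moves the average of the suggestions in the block from $\pi$ to $\pi'$. Let $\mathbb E$ denote averaging over $b$ with probabilities proportional to $\sum_k\eta_k^2w_{b,k}$. At the end of the block, compute

$$\bar r=\frac14\sum_\tau r^\tau,\qquad r'=\frac14\Big(\sigma\, r(\pi',\widetilde u^\sigma)+\sum_{\tau>\sigma}r^\tau\Big),$$

$$\psi=\mathbb E[3\bar r_b^2-8h_br'_b],\qquad \mu=\psi+2\eta^2\psi^2,$$

and update

$$w_{b,k}\leftarrow w_{b,k}\big(1+\eta_k\bar r_b+\eta_k^2(3\bar r_b^2-\psi)\big)+T^{-2}.$$

Note that $|\psi|\le44$ and $|\mu|\le45$. The certificate $\Gamma(J)$ is the sum of $\mu$ over the blocks of $J$. The $x$-player also replaces $p$ by the point $p^+$ of $[0,90]$ nearest to $p+\mu_x$.

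### 4.2 External regret bounds and analysis

**Theorem 4.** *In every two-player game, for $i\in\{x,y\}$ and every interval $I$, these dynamics satisfy*

$$\mathrm{Reg}_i(I)\lesssim\Lambda+\sqrt{D_I\Lambda}+C_{i,I},$$

*where $\Lambda=\log m_i$ if $I$ is a prefix and $\Lambda=\log(m_iT)$ otherwise.*

We need two lemmas.

**Lemma 5.** *Conditions (R1) and (R2) hold.*

*Proof.* By bilinearity, $r'=r(\pi',u')$ for some vector $u'$, and

$$\bar r-r'=r\Big(\pi,\ \frac14\sum_{\tau<\sigma}(\widetilde u^\tau-\widetilde u^\sigma)\Big).\tag{3}$$

Every distribution $x$ satisfies $\sum_bx(b)r_b(x,u)=0$. Applying this to $\pi$ and $\pi'$ gives $\sum_{b,k}\eta_kw_{b,k}(\bar r_b+8\eta_kh_br'_b)=0$. By the choice of $\psi$, the multiplicative part of the update therefore preserves the total weight. The total thus stays below $m(1+(K+1)(T+1)/T^2)\le3m$.

Write the multiplier as $1+y$. Then

$$y^2\le2\eta_k^2\bar r_b^2(1+6\eta)^2+2\eta_k^4\psi^2\le\eta_k^2(3\bar r_b^2+2\eta^2\psi^2).$$

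So $\log w_{b,k}$ increases by at least $\eta_k\bar r_b-\eta_k^2\mu$ in each block. Sum over $J$, and use that the starting weight is $1$ in (R1) and at least $T^{-2}$ in (R2). ∎

**Lemma 6.** *Fix a block and let $c$ be the largest $c_t$ in it. Let $G=\mathbb E[h_b^2]$, and let $G_o$ be the same quantity for the opponent. Let $\iota=1$ if the player's turn comes first and $\iota=0$ otherwise. Then $\mu\le-2G+\iota G_o+O(c^2)$.*

*Proof.* Positive vectors satisfy $\big\|q'/\|q'\|_1-q/\|q\|_1\big\|_1\le2\|q'-q\|_1/\|q\|_1$. Hence

$$\|\pi'-\pi\|_1\le16\eta\,\mathbb E|h_b|\le\sqrt G/8.$$

Let $\zeta=\pi_o$ if $\iota=1$ and $\zeta=\pi_o'$ otherwise. The opponent suggests $\zeta$ at round $\sigma$, and its earlier suggestions in the block average to $\zeta$. All four of its suggestions average to $\pi'_o$. Since $U$ is linear, this and (3) give

$$\|h-r(\pi,U(\zeta))\|_\infty\le2c,\qquad\|r'-r(\pi',U(\pi_o'))\|_\infty\le2c,\qquad\|\bar r-r'\|_\infty\le3c.$$

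Thus $\|\bar r-h\|_\infty\le\frac14\sqrt G+\frac\iota4\sqrt{G_o}+7c$, and so

$$4\,\mathbb E(\bar r_b-h_b)^2\le G+\iota G_o+O(c^2).$$

Next, $\psi$ differs from $\mathbb E[3\bar r_b^2-8h_b\bar r_b]$ by at most $24c\sqrt G\le G+144c^2$. In particular $|\psi|\le22(\mathbb E\bar r_b^2)^{1/2}+48c$, which gives $2\eta^2\psi^2\le\mathbb E\bar r_b^2+c^2$. Therefore

$$\mu\le\mathbb E[4\bar r_b^2-8h_b\bar r_b]+G+O(c^2)=4\,\mathbb E(\bar r_b-h_b)^2-3G+O(c^2).$$

Combining the last two displays proves the lemma. ∎

*Proof of Theorem 4.* We claim that every block satisfies

$$\mu_x\le p^+-p+O(c^2),\qquad\mu_y\le p-p^++O(c^2).\tag{4}$$

The counter is truncated from above only when $p\ge45$. In that case the $x$-player moves second, and the amount removed is at most $(\mu_x)_+=O(c^2)$. This proves the first inequality.

For the second, apply Lemma 6 in two cases.

- If $p\ge45$, there is no truncation from below. So $p^+-p\le\mu_x\le-2G_x+O(c^2)$, while $\mu_y\le G_x+O(c^2)$.
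- If $p<45$, then $p^+-p\le(\mu_x)_+\le G_y+O(c^2)$, while $\mu_y\le-2G_y+O(c^2)$.

Telescoping (4) gives $\Gamma^*\lesssim1+D_I$ for both players. Apply Lemma 3 to the full blocks in $I$. The at most six other rounds contribute $O(1)$. ∎

## 5 Recovering Dynamics in Multi-player General-sum Games

### 5.1 Learning dynamics

Now each round is a step and all players use the same rule. Let $\kappa\le10^{-4}$ be a sufficiently small absolute constant, and set

$$K_1=\lceil2\log_2m\rceil,\qquad\eta=\frac{\kappa}{\sqrt n\,K_1},\qquad\beta=\frac{\kappa}{\sqrt n\,(K_1+K)},$$

$$\lambda_0=m\log m,\qquad\lambda=m\log(mT).$$

For each pair of actions $(a,b)$, a player keeps a hint $h_{ab}$, a *fast* weight $v_{ab}$, and *slow* weights $w_{ab,k}$ for $0\le k\le K$. The fast weights control prefixes, and the slow weights control all intervals. Epoch $j$ uses the rate $\gamma=\eta_j$ and starts with $h=0$, $v=1$ and $w=1/T$.

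With $s_{ab}=v_{ab}/(1+v_{ab})$, the player suggests $\widehat x=X(q)$, where

$$q_{ab}=\gamma v_{ab}s_{ab}(1+8\gamma h_{ab})+\sum_k\beta_kw_{ab,k}(1+8\beta_kh_{ab}).$$

It then computes $r_{ab}=r_{ab}(\widehat x,\widetilde u)$ and updates

$$\begin{aligned}
w_{ab,k}&\leftarrow w_{ab,k}\big(1+\beta_k(1+8\beta_kh_{ab})r_{ab}\big)+3\beta\,\widehat x(a)/T,\\
v_{ab}&\leftarrow v_{ab}\big(1+\gamma s_{ab}\big[(1+8\gamma h_{ab})r_{ab}-\gamma r_{ab}^2\big]\big),\\
h_{ab}&\leftarrow r_{ab}.
\end{aligned}\tag{5}$$

The first multiplier is at least $1-3\beta\widehat x(a)$, so slow weights never fall below $1/T$. The certificate is

$$\Gamma(J)=\sum_a\max_b\sum_{t\in J}\big((r_{ab}^t)^2-2h^t_{ab}r^t_{ab}\big).$$

It is subadditive and changes by at most $12$ per round.

### 5.2 Swap regret bounds and analysis

**Theorem 7.** *In every game, for every player $i$ and every interval $I$, these dynamics satisfy*

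$$\mathrm{SwapReg}_i(I)\lesssim\sqrt n\,m\Lambda^2+\sqrt{mD_I\Lambda}+C_{i,I},$$

*where $\Lambda=\log m$ if $I$ is a prefix and $\Lambda=\log(mT)$ otherwise.*

Let $d_i^t=\sum_a\max_b|\Delta\log v_{ab}|$, where $\Delta$ is the change caused by the update (5) of player $i$ at round $t$. The first lemma holds for arbitrary observations.

**Lemma 8.** *Conditions (R1) and (R2) hold, and $\sum_t(d_i^t)^2\le27m^3$ over each epoch of player $i$.*

*Proof.* By (1), one update changes the sum of the player's weights by

$$-\sum_{a,b}\gamma^2v_{ab}s_{ab}r_{ab}^2+3\beta m_i(K+1)/T.$$

The last term is at most $m/T$, and the sum starts at no more than $2m^2$. Throughout an epoch, therefore, all weights are at most $3m^2$ and $\sum_t\sum_{a,b}\gamma^2v_{ab}s_{ab}r_{ab}^2\le3m^2$. Since $|\Delta\log v_{ab}|\le3\gamma s_{ab}|r_{ab}|$ and $s_{ab}\le v_{ab}$, Cauchy–Schwarz over $a$ gives the movement bound.

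Drop the index $ab$. The inequality $\log(1+y)\ge y-y^2$ gives

$$\Delta\log w_k\ge\beta_kr-4\beta_k^2(r^2-2hr).$$

Summing and using $1/T\le w_k\le3m^2$ proves (R2).

For (R1), let $\chi(v)=\log v-1/v$ and $y=\gamma[(1+8\gamma h)r-\gamma r^2]$. Using $s/v=1-s$ and $\log(1+sy)\ge sy/(1+sy)$,

$$\Delta\chi(v)=\log(1+sy)+\frac{(1-s)y}{1+sy}\ge\frac y{1+sy}\ge y-2y^2\ge\gamma r-4\gamma^2(r^2-2hr).$$

Sum from the start of the epoch, where $\chi=-1$, and use $\chi\le\log(3m^2)$. ∎

The next lemma is the main step. It assumes nothing about the play before $J$.

**Lemma 9.** *Suppose that $J$ lies within one epoch of every player, and let $V_J=\sum_{t\in J}\sum_i(d_i^t)^2$. Then every player's certificate satisfies*

$$\Gamma(J)\lesssim1+D_J+m^{-4}V_J,$$

*with a constant independent of $\kappa\le10^{-4}$.*

*Proof.* **Step 1: the uncorrupted update is holomorphic.** Encode the state of all players as $z=(\theta,g)$. The array $\theta$ lists the numbers $\log w_{ab,k}$ and $\log v_{ab}$. The array $g$ lists the matching numbers $8\beta_kh_{ab}$ and $8\gamma h_{ab}$, which we treat as independent variables. For such an array $\zeta$, put

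$$\|\zeta\|_{(i)}=\sum_a\max_{b,k}|\zeta_{i,ab,k}|,\qquad\|\zeta\|^2=\sum_i\|\zeta\|_{(i)}^2,$$

where $k$ also ranges over the fast coordinate. Put $\|z\|=\max\{\|\theta\|,\|g\|\}$.

Let $F$ be the update (5) with observations $U_i(\widehat x_{-i})$. Let $\bar F$ be the same map with the fast weights left unchanged. Let $\Theta$ be the set of real arrays whose slow coordinates are at least $-\log T$. For $\rho\le1/10$, define the complex domain

$$\mathcal D_\rho=\{(\theta^0+\zeta,\ g):\ \theta^0\in\Theta,\ \|\zeta\|<\rho,\ \|g\|<1/10\}.$$

On this domain, $|s_{ab}|\le1$ and $|\arg s_{ab}|\le|\arg v_{ab}|$. Each summand of $q_{ab}$, and hence $q_{ab}$ itself, is nonzero with argument at most $2\max_k|\zeta_{i,ab,k}|+2\max_k|g_{i,ab,k}|$ in absolute value. So each tree product in (2) has argument at most $\alpha_i=2\|\zeta\|_{(i)}+2\|g\|_{(i)}$ in absolute value, and $\sum_i\alpha_i^2\le0.16$.

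It follows that the denominator of (2) does not vanish. Thus $\widehat x_i$ is holomorphic, and $\|\widehat x_i\|_1\le1/\cos\alpha_i\le e^{\alpha_i^2}$. By multilinearity, every player has

$$\sum_a\max_b|r_{ab}|\le2\prod_i\|\widehat x_i\|_1\le2.4.\tag{6}$$

Also $|1/(Tw_{ab,k})|\le e^{0.1}$. The relative changes of the weights in (5) therefore have $\|\cdot\|_{(i)}$-norm at most $7\beta$ for the slow weights and $3\eta$ for the fast weights. Hence $F$ and $\bar F$ are holomorphic on $\mathcal D_{1/10}$, and:

- $F$ moves $\theta$ by at most $20\kappa/K_1$;
- $\bar F$ moves $\theta$ by at most $20\kappa/K$;
- both return an array $g$ of norm at most $20\kappa$.

**Step 2: differences along uncorrupted continuations.** Fix a player, and let $\phi(a)$ attain the maximum over $b$ in its certificate $\Gamma(J)$. Let $f_0(z)$ be its uncorrupted vector $(r_{a\phi(a)})_a$ at state $z$. Put $M=K_1+K$ and

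$$(F_l,\delta_l)=\begin{cases}\big(F,\ 1/(40K_1)\big),&0\le l<K_1,\\ \big(\bar F,\ 1/(40K)\big),&K_1\le l<M.\end{cases}$$

Let $\rho_0=1/10$ and $\rho_{l+1}=\rho_l-\delta_l$, so that $\rho_M=1/20$. Define

$$f_{l+1}=f_l\circ F_l\circ F_l-f_l\circ F_l.$$

We claim that $f_l$ is holomorphic on $\mathcal D_{\rho_l}$ with $\|f_l\|_2\le3\cdot4^{-l}$. The case $l=0$ follows from (6). For the induction step, take $z\in\mathcal D_{\rho_{l+1}}$ and put $z_1=F_l(z)$ and $z_2=F_l(z_1)$. The map $F_l$ moves $\theta$ by at most $800\kappa\delta_l\le\delta_l/9$, and $17\cdot20\kappa<1/10$. So $z_1+\omega(z_2-z_1)\in\mathcal D_{\rho_l}$ for all complex $|\omega|\le8$. The Schwarz lemma on this disc gives $\|f_l(z_2)-f_l(z_1)\|_2\le\frac28\cdot3\cdot4^{-l}$, which proves the claim.

The real convex set $\mathcal Z=\Theta\times\{g:\|g\|\le20\kappa\}$ contains the actual states and is invariant under $F$ and $\bar F$. Its open complex $\frac1{20}$-neighborhood lies in $\mathcal D_{1/20}$. By Cauchy's estimate, $f_l$ and $f_l\circ F_l$ are $O(4^{-l})$-Lipschitz on $\mathcal Z$.

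**Step 3: comparison with the actual states.** Let $z^t$ be the actual state at round $t$. Corruption changes $r_{ab}$ by at most $2\widehat x(a)c_t$, and each coordinate of the next state is $8\eta$-Lipschitz in the corresponding $r_{ab}$. For $t,t+1\in J$ we therefore have

$$\|z^{t+1}-F(z^t)\|\le16\sqrt n\,\eta c_t\le c_t,\qquad\|z^{t+1}-\bar F(z^t)\|\le c_t+\Big(\sum_i(d_i^t)^2\Big)^{1/2}.\tag{7}$$

Define sequences on $\mathbb Z$ by $\xi_l(t)=f_l(z^t)$ for $t\in J$ and $\xi_l(t)=0$ otherwise. Write $|\cdot|$ for the $\ell_2$ norm of a sequence, and put $(\mathsf D\xi)(t)=\xi(t+2)-\xi(t+1)$. For $t,t+2\in J$,

$$\begin{aligned}\xi_{l+1}(t)-\mathsf D\xi_l(t)={}&\big[(f_l\circ F_l)(F_lz^t)-(f_l\circ F_l)(z^{t+1})\big]\\&+\big[f_l(F_lz^{t+1})-f_l(z^{t+2})\big]-\big[f_l(F_lz^t)-f_l(z^{t+1})\big].\end{aligned}$$

At most four other values of $t$ give a nonzero difference, each of size $O(4^{-l})$. The Lipschitz bounds and (7) now give

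$$E_l:=|\xi_{l+1}-\mathsf D\xi_l|\lesssim4^{-l}\big(1+\sqrt{D_J}+\mathbf 1[l\ge K_1]\sqrt{V_J}\big).$$

Since $2^{-K_1}\le m^{-2}$, we get

$$\sum_{l<M}2^lE_l\lesssim\mathcal E:=1+\sqrt{D_J}+m^{-2}\sqrt{V_J}.$$

**Step 4: interpolation.** The operator $\mathsf D$ is normal and has norm at most $2$. Thus $|\mathsf D\xi|^2\le|\xi|\,|\mathsf D^2\xi|$, and so $|\mathsf D\xi|\le\frac14|\xi|+|\mathsf D^2\xi|$. With $Y_l=|\xi_l|$, this gives $Y_{l+1}\le\frac14Y_l+Y_{l+2}+3E_l+E_{l+1}$ for $l\le M-2$. Equivalently,

$$Y_{l+1}-\tfrac12Y_l\le2\big(Y_{l+2}-\tfrac12Y_{l+1}\big)+6E_l+2E_{l+1}.$$

Iterating, and using $2^MY_M\le3\cdot2^{-M}\sqrt T\le3$, we obtain $Y_1\le\frac12Y_0+O(\mathcal E)$.

Let $\xi(t)$ be the observed vector $(r^t_{a\phi(a)})_a$ for $t\in J$, and zero otherwise. Then $|\xi-\xi_0|\le2\sqrt{D_J}$ and $|\mathsf D\xi_0|\le Y_1+E_0$, so $|\mathsf D\xi|\le\frac12|\xi|+O(\mathcal E)$. Squaring gives

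$$\sum_{t\in J}\big(\|\xi(t)\|_2^2-2\langle\xi(t-1),\xi(t)\rangle\big)=|\mathsf D\xi|^2-|\xi|^2\lesssim\mathcal E^2.$$

We have $h^t=r^{t-1}$ in every round of $J$ after the first, so the left side equals $\Gamma(J)+O(1)$. ∎

*Proof of Theorem 7.* Let $\Gamma^*$ be the maximum over players of the quantity in Lemma 3. Let $H$ be the number of pairs (player, epoch) whose epoch meets $I$. A completed epoch $j$ inside $I$ forces $4^jn/\kappa^2\le\Gamma^*$. Each player thus has at most $\kappa^2\Gamma^*/n$ such epochs, and $H\le2n+\kappa^2\Gamma^*$.

Cut any $J\subseteq I$ at the restarts of all players. This leaves at most $H$ pieces, and by Lemma 8 their values of $V$ sum to at most $27m^3H$. Lemma 9 and subadditivity give

$$\Gamma^*\le C(H+D_I)\le C(2n+\kappa^2\Gamma^*+D_I)$$

for an absolute constant $C$. Choosing $\kappa^2\le1/(2C)$ yields $\Gamma^*\lesssim n+D_I$. The theorem follows from Lemmas 3 and 8. ∎

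### 5.3 The optimal rate for games of fixed size

Extending the turns of Section 4 removes one factor of $\log T$, at a polynomial cost in $n$ and $m$. Here each player knows its own index.

**Theorem 10.** *There are deterministic uncoupled dynamics such that, for every player $i$ and every interval $I$,*

$$\mathrm{SwapReg}_i(I)\lesssim n^4m^6\log(mT)+n^{5/2}m^{7/2}\sqrt{D_I\log(mT)}+C_{i,I}.$$

*Proof.* **Dynamics.** Call a triple $e=(i,a,b)$ an edge of player $i$. Set

$$N=nm^2,\qquad P=3N+1,\qquad L=1+n(P+1),\qquad\eta=\frac1{64mL},$$

and use blocks of $L$ rounds, without restarts. Each edge has weights $w_{e,k}$ for $0\le k\le K$, initially $1/T$. It also has a counter $p_e\in[0,P]$, initially $0$, which determines its turn $\sigma_e=1+n\lfloor p_e\rfloor+i$.

In round $\tau$ of a block, let $h_e^\tau=0$ if $\tau<\sigma_e$, and otherwise let $h_e^\tau=h_e:=\frac1{\sigma_e-1}\sum_{\tau'<\sigma_e}r_e^{\tau'}$. Put

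$$q_e^\tau=\sum_k\eta_kw_{e,k}(1+8\eta_kh_e^\tau),\qquad\pi_i^\tau=X(q_i^\tau),\qquad\widehat x_i^\tau=\tau\pi_i^\tau-(\tau-1)\pi_i^{\tau-1}.$$

Switching on a hint changes $\log q_e$ by at most $16\eta|h_e|\le32\eta$. By (2), each $\log\pi_i^\tau(a)$ changes by at most $64m\eta=1/L$ per round, so $\widehat x_i^\tau$ is a distribution. For the same reason,

$$\|\pi_i^\tau-\pi_i^{\tau-1}\|_1\le64\eta\sum_{e:\,\sigma_e=\tau}|h_e|.\tag{8}$$

At the end of the block, compute

$$\bar r_e=\frac1L\sum_\tau r_e^\tau,\qquad r_e'=\frac1L\Big(\sigma_e\,r_e(\pi_i^{\sigma_e},\widetilde u_i^{\sigma_e})+\sum_{\tau>\sigma_e}r_e^\tau\Big),\qquad\mu_e=2\bar r_e^2+h_e^2-8h_er'_e.$$

Note that $|\mu_e|\le44$. Update $w_{e,k}\leftarrow w_{e,k}(1+\eta_k\bar r_e+8\eta_k^2h_er_e')+1/T$. Put $p_e'=(p_e+\mu_e/44)_+$, and replace $p_e$ by $p_e^+=\min\{p'_e,P\}$.

**Regret in terms of $\mu$.** Apply (1) with $u=\widetilde u_i^\tau$ to $q_i^\tau$ and to $q_i^{\tau-1}$, with coefficients $\tau$ and $-(\tau-1)$, and sum over $\tau$. This gives $\sum_{e,k}\eta_kw_{e,k}(\bar r_e+8\eta_kh_er_e')=0$ for each player. So all weights stay in $[1/T,\,2m^2(K+1)]$. Moreover, $\log w_{e,k}$ increases by at least $\eta_k\bar r_e-\eta_k^2\mu_e$ per block. Summing over consecutive blocks,

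$$\sum\bar r_e\le O(\log(mT))/\eta_k+\eta_k\sum\mu_e.\tag{9}$$

**One block.** In each round at most one player changes $\pi_i$. By induction,

$$\sum_{\tau'\le\tau}\bigotimes_i\widehat x_i^{\tau'}=\tau\bigotimes_i\pi_i^\tau.$$

Let $\varrho_e(x)=r_e(x_i,U_i(x_{-i}))$, which is multilinear, and let $c$ be the largest $c_t$ in the block. The identity shows that $h_e$ is within $2c$ of $\varrho_e(\pi^{\sigma_e-1})$, and that $\bar r_e$ and $r_e'$ are within $2c$ of $\varrho_e(\pi^L)$. By (8),

$$\epsilon_e:=\max\{|\bar r_e-h_e|,|r'_e-h_e|\}\le4c+128\eta\sum_{e':\,\sigma_{e'}\ge\sigma_e}|h_{e'}|.$$

Expanding the definition of $\mu_e$ gives $\mu_e\le-h_e^2+12\epsilon_e^2$. Since $\eta N\le1/768$, Cauchy–Schwarz yields

$$\mu_e\le-h_e^2+\frac1N\sum_{e':\,\sigma_{e'}\ge\sigma_e}h_{e'}^2+O(c^2).$$

Consequently, if every edge in a set $B$ has a later turn than every edge outside $B$, then

$$\sum_{e\in B}\mu_e\lesssim Nc^2.\tag{10}$$

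**Counters.** Let $\vartheta_l=3(N+1-l)$. Maximizing over sets $B$ of edges, define

$$\Phi(p)=\max_B\Big\{\sum_{e\in B}p_e-\sum_{l=1}^{|B|}\vartheta_l\Big\}\in[0,NP].$$

Suppose that a nonempty $B$ attains $\Phi(p')$. Neither removing nor adding an edge increases the objective. So $p'_e\ge\vartheta_{|B|}\ge3$ on $B$, and $p'_e\le\vartheta_{|B|}-3$ off $B$. As $|p'_e-p_e|\le1$, the edges of $B$ have strictly larger $\lfloor p_e\rfloor$ than all others, and (10) applies. On $B$ we also have $p'_e=p_e+\mu_e/44$. Hence $\Phi(p')\le\Phi(p)+O(Nc^2)$. This also holds trivially when the empty set attains $\Phi(p')$.

Because $P>\vartheta_1$, any set attaining $\Phi(p^+)$ contains every edge with $p_e^+=P$. Therefore $\Phi(p^+)\le\Phi(p')-\sum_e(p_e'-P)_+$. Telescoping over the full blocks in $I$, the total of all terms $(p_e'-P)_+$ is $O(N^2+ND_I)$.

Since $\mu_e/44\le p_e^+-p_e+(p_e'-P)_+$, the total of $\mu_e$ over these blocks and any $m_i$ edges is at most $O(N^2+ND_I)$. Sum (9) over the edges $(i,a,\phi(a))$ of a best swap $\phi$, multiply by $L$, and optimize $k$. The remaining rounds of $I$ cost at most $4L$, so

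$$R(I)\lesssim m^2L^2\log(mT)+L\sqrt{m(N^2+ND_I)\log(mT)}.$$

Substituting $L=O(n^2m^2)$ finishes the proof. ∎

## 6 Lower Bounds

TIL show that a linear cost for the player's own deviations is necessary. We show that both logarithms are necessary as well. Daniely and Mansour (2019) proved that interval regret against an adversary must involve $\log T$. Part (i) below shows that this persists on an interval where everyone is honest. Part (ii) is a standard change-of-measure argument; compare Chen et al. (2021, Theorem 18).

Consider the zero-sum game in which the $x$-player maximizes $x^\top Ay$, with

$$A=\begin{pmatrix}-1/2&1/2\\-1&1\end{pmatrix}.$$

Row 1 beats row 2 by $\frac12-y(2)$, and column 1 beats column 2 by at least $1$. Comparing with row 1 and column 1 gives

$$\mathrm{Reg}_x(I)+\mathrm{Reg}_y(I)\ge\frac12\sum_{t\in I}x^t(2).\tag{11}$$

A *pattern* specifies in advance, for each round, whether the $y$-player follows its suggestion or plays a given column. Nothing else is corrupted.

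**Theorem 11.** *Let $T$ be sufficiently large. Consider any dynamics, possibly randomized, with $\mathbb E\,\mathrm{Reg}_x([T])\le T^{3/4}$ under every pattern.*

*(i) For some pattern and some interval with $S_I=0$, one of the players has expected regret $\Omega(\log T)$ on $I$.*

*(ii) For each integer $\ell\in[\log T,T^{1/4}]$, there are a pattern and an interval with $S_I\le2\ell$ and $C_{x,I}=0$ such that $\mathbb E\,\mathrm{Reg}_x(I)\ge\sqrt{\ell\log T}/40$.*

*Proof.* In both parts, take $\lfloor T/\ell\rfloor$ disjoint intervals of length $\ell$.

(i) Let $\ell=\lfloor\frac18\log_4T\rfloor$. Suppose that under every pattern, each uncorrupted interval of length $\ell$ has $\mathbb E\sum_{t\in I}x^t(1)\ge\ell/2$. Force column 2 independently in each round with probability $3/4$. Given the past, row 2 then beats row 1 by at least $1/4$ in expectation. Each interval contains no forced round with probability $4^{-\ell}$, so

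$$\mathbb E\,\mathrm{Reg}_x([T])\ge\frac14\Big\lfloor\frac T\ell\Big\rfloor4^{-\ell}\,\frac\ell2\ge\frac{T^{7/8}}{16}.$$

This contradicts the hypothesis. So under some pattern, some uncorrupted interval has $\mathbb E\sum_{t\in I}x^t(2)>\ell/2$, and (11) gives the claim.

(ii) Let $\varepsilon=\sqrt{\log T/(100\ell)}\in[T^{-1/8}/10,\ 1/10]$. Under the law $Q$, each round independently forces column 2 with probability $(1+\varepsilon)/2$ and column 1 otherwise. Comparing with row 2 gives $\frac\varepsilon2\,\mathbb E_Q\sum_tx^t(1)\le T^{3/4}$. So for one of the intervals $I$, the variable $Z=\frac1\ell\sum_{t\in I}x^t(1)$ has $\mathbb E_QZ\le40T^{-1/8}$.

Let $Q'$ reverse the bias inside $I$. Data processing for a Bernoulli variable with parameter $Z$ gives

$$\mathbb E_{Q'}Z\cdot\log\frac1{\mathbb E_QZ}-\log2\le\mathrm{KL}(Q'\|Q)\le3\ell\varepsilon^2=0.03\log T.$$

Hence $\mathbb E_{Q'}Z\le1/2$ for large $T$. Under $Q'$, the expected regret against row 1 on $I$ is then at least $\varepsilon\ell/4$. Some fixed pattern attains this value. ∎

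Swap regret is at least external regret, and one may add dummy players and duplicate actions. So for fixed $n$ and $m$, Theorem 10 is optimal throughout the range $S_I\le T^{1/4}$.

Finally, we verify that the earlier dynamics do not recover.

**Proposition 12.** *Let $C\le T/2$ be a positive integer, and force column 2 in rounds $1,\dots,C$ only. Suppose the $x$-player runs optimistic Hedge with any positive learning rates, as in TIL. Then $I=[C+1,2C]$ has $S_I=0$ and $\mathrm{Reg}_x(I)+\mathrm{Reg}_y(I)\ge C/4$.*

*Proof.* At round $C+j$, the optimistic cumulative score of row 2 exceeds that of row 1 by at least $(C-j)/2$. So $x^t(2)\ge1/2$ throughout $I$, and (11) applies. ∎

## 7 Conclusion

On any interval, a player pays linearly for its own corruption there and at a square-root rate for the corruption of others. Everything that happened earlier costs only logarithmic factors in $T$, and this cost is unavoidable.

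Some gaps remain. We do not prove optimality in $n$ or $m$, and we do not know whether the size dependence of Theorem 7 can be combined with the single logarithm of Theorem 10. The two-player algorithm of TIL also has features that ours lacks: it needs neither the horizon nor assigned roles, and it has a path-length bound against arbitrary opponents.
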